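\documentclass{llncs}
\usepackage{amsmath,amssymb}
\usepackage[utf8]{inputenc}
\newcommand{\Just}{\textbf{Justify}}
\newcommand{\jl}{\mathit{jl}}
\newcommand{\djn}{\mathit{dj}}
\newcommand{\pr}{\mathit{Pr}}
\newcommand{\opp}[1]{\bar{#1}}

\title{Justifications and the Longest and Shortest Runs that Solve a Parity Game}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
Lapauw, Bruynooghe and Denecker proved that any iteration of their operation \Just{} from a safe justification eventually solves a parity game. This paper determines how many steps this takes. Over games with $n$ nodes, the longest run has $\Theta(\varphi^n)$ steps, where $\varphi$ is the golden ratio. With $d$ priorities, every safe justification can be completed in $(\lfloor d/2\rfloor+1)n$ steps, and for $d\ge2$ and $n>2d$ some need $(\lfloor d/2\rfloor+1)(n-2d)$ steps. The short runs are computed with $\lceil d/2\rceil$ calls to a parity game solver. We also give games on which two natural rules for choosing edges take exponentially many steps in every order of the nodes, and on which maximising the justification size does so too.
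\end{abstract}

\section{Introduction}

In a parity game, two players move a token forever through a finite directed graph, and the highest priority that recurs decides who wins. Model checking and synthesis problems are commonly reduced to these games. They can be solved in quasi-polynomial time~\cite{Calude}, and recent preprints give polynomial algorithms of high degree (see~\cite{Comin}). Practical solvers still rely on simpler methods, such as fixpoint iteration~\cite{BFL,DFI}, Zielonka's algorithm~\cite{Zielonka} and priority promotion~\cite{PP}.

Lapauw, Bruynooghe and Denecker~\cite{LBD} express versions of these three methods as orderings of a single operation, \Just{}. Their main theorem says that every iteration of \Just{} from a safe justification eventually solves the game. For $n$ nodes and $d$ distinct priorities, its proof yields the bound $\binom{n+d+1}{d+1}$ on the number of steps, which is of order $4^n/\sqrt n$ when $d=n$. They leave open the length of the longest run, and they ask whether the growth in justification size is a good guide for selecting steps.

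We replace ``eventually'' by tight bounds. Write $F_1=F_2=1,F_3=2,\dots$ for the Fibonacci numbers and $\varphi=(1+\sqrt5)/2$.
\begin{itemize}
\item \emph{Every} run has fewer than $F_{n+6}$ steps, and some game has a run of $F_{n+2}-n+1$ steps. For each list of priorities of the unsolved nodes, we find the exact maximum number of steps applied to unjustified nodes. If the list has no gaps, the other steps at most double this number (Theorem~\ref{thm:long}).
\item From \emph{every} safe justification, \emph{some} run solves the game in at most $(\lfloor d/2\rfloor+1)n$ steps (Theorem~\ref{thm:short}). For every $d$, the coefficient of $n$ is optimal (Theorem~\ref{thm:shortlower}). The run is found with the help of a solver, so this is not a new way of solving games.
\item A good order of the nodes does not suffice. On one family of games, every order takes $\Omega(\varphi^{n/5})$ steps if each node takes an edge of highest level, or if ties between edges of equal level are broken by a given list order. The rule that maximises the size takes as long (Theorem~\ref{thm:rules}).
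\end{itemize}

Section~\ref{sec:just} recalls justifications and analyses a single step. Sections~\ref{sec:long} and~\ref{sec:short} treat the longest and the shortest runs. Section~\ref{sec:rules} studies rules for selecting steps and compares the results with earlier work. Section~\ref{sec:concl} concludes.

\section{Parity games and justifications}\label{sec:just}

A \emph{parity game} consists of a finite graph $(V,E)$ in which every node $v$ has a successor, an owner in $\{0,1\}$ and a priority $\pr(v)\in\mathbb N$. An infinite path is won by the parity of the highest priority that it visits infinitely often. The opponent of player $\alpha$ is $\opp\alpha$. The symbol $\equiv$ denotes congruence modulo~2. We write $n=|V|$, and $d$ is the number of distinct priorities.

In a \emph{parametrized} parity game, some nodes are parameters with an assigned winner, and a play stops when it reaches one. Such a game becomes an ordinary one if each parameter is given only a self-loop and a priority of its winner. Hence every node has a winner, and each player has one memoryless strategy that wins from all nodes won by that player~\cite{EJ,LBD}.

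\subsection{Safe justifications and the operation Justify}

The definitions in this subsection are those of~\cite{LBD}. A \emph{direct justification} $\djn$ of $v$ for $\alpha$ consists of one outgoing edge of $v$ if $\alpha$ owns $v$, and of all of them otherwise. Note that direct justifications of $v$ for opposite players always share an edge. Given a \emph{hypothesis} $H:V\to\{0,1\}$, we say that $\djn$ \emph{wins $v$ for $\alpha$} if all its targets have hypothesis $\alpha$. Under any $H$, each node is won in this way by exactly one player.

A \emph{justification} is a triple $J=(V,D,H)$ with $D\subseteq E$. A node is \emph{justified} if it has an outgoing edge in $D$. We say that $u$ \emph{reaches} $v$ if $D$ contains a path, possibly empty, from $u$ to $v$. The \emph{level} $\jl(v)$ is the least priority of an unjustified node that $v$ reaches, or $\infty$ if there is none. The level $\jl(\djn)$ is the least level of a target of $\djn$. The \emph{default winner} of $v$ is $\pr(v)\bmod 2$.

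\begin{definition}[Safe justification]
$J$ is \emph{safe} if
(i) the edges of each justified node $v$ form a direct justification that wins $v$ for $H(v)$;
(ii) every infinite path in $D$ is won by the hypothesis of its nodes;
(iii) every unjustified node has its default winner as hypothesis; and
(iv) $\jl(v)\ge\pr(v)$ for all $v$.
\end{definition}

In a safe justification, if $u$ reaches $v$ then $H(u)=H(v)$ and $\jl(u)\le\jl(v)$. If $\jl(v)$ is finite then $H(v)\equiv\jl(v)$. The \emph{empty justification} has no edges and the default hypothesis. It is safe.

\begin{definition}[Justify]
Let $J$ be safe and let $\djn$ win $v$ for $\alpha$. The step $\Just(J,v,\djn)$ is \emph{executable} if $v$ is unjustified and $\jl(\djn)\ge\jl(v)$, or if $v$ is justified and $\jl(\djn)>\jl(v)$. If $H(v)\ne\alpha$, the step first \emph{resets} every other node that reaches $v$: such a node loses its edges and gets its default winner as hypothesis. In all cases, $v$ then gets the edges $\djn$ and the hypothesis~$\alpha$.
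\end{definition}

A \emph{run} is a sequence of executable steps. It is \emph{complete} if it ends with all nodes justified. The \emph{size} of $J$ lists the number of justified nodes of each level, from $\infty$ downwards. Sizes are compared lexicographically. We use the following from~\cite{LBD}: an executable step preserves safety and increases the size, every maximal run is complete, and at the end of a complete run $H$ gives the true winners and $D$ contains winning strategies.

\subsection{The effect of one step}

We distinguish three kinds of steps. A \emph{flip} changes $H(v)$. It applies only to an unjustified node, since a justified node $v$ is won by $H(v)$. A \emph{confirmation} justifies an unjustified node and keeps its hypothesis. A \emph{switch} changes the edge of a justified node. The \emph{height} of a step on $v$ is the level of $v$ after the step.

\begin{lemma}\label{lem:step}
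Consider an executable step on $v$ with $\djn$.
\begin{enumerate}
\item[(i)] If it is a flip, then $\jl(\djn)>\pr(v)$. Before the step, each node $w$ that it resets has $H(w)\equiv\pr(v)$ and $\pr(w)\le\jl(w)\le\pr(v)$.
\item[(ii)] The height is at least $\jl(\djn)$. No node that is not reset decreases in level.
\item[(iii)] The highest level at which the size changes is the height, and there it increases.
\end{enumerate}
\end{lemma}

\begin{proof}
For a flip, $\jl(\djn)\ge\pr(v)$, and $\jl(\djn)$ is infinite or has the other parity. The reset nodes reach the unjustified node $v$. This gives (i). The nodes that do not reach $v$ keep their levels, and they include the targets of $\djn$. So the height is $\jl(\djn)$, which exceeds the old levels of $v$ and of the reset nodes. This gives (ii) and (iii) for flips.

For the other steps, take a path from a node $w$ to an unjustified node $y$ after the step. If it avoids $v$, it existed before. Otherwise $w$ reached $v$ before, and the part after the last visit to $v$ is an old path from a target of $\djn$. In terms of the old levels, $\pr(y)\ge\jl(\djn)\ge\jl(v)\ge\jl(w)$. This proves (ii). Only nodes that reach $v$ change level, and their new levels are at most the height. So no node leaves that level or a higher one, no node enters a higher one, and $v$ is newly counted at that level. This proves (iii). \qed
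\end{proof}

\section{The longest runs}\label{sec:long}

Fix a safe justification from which a run starts. A node of level $\infty$ is never reset or justified again. Call the other nodes \emph{open}, and list them as $v_1,\dots,v_r$ with priorities $p_1\le\dots\le p_r$. This list of priorities is the \emph{profile}. It has \emph{no gaps} if $p_{i+1}-p_i\le1$ for all $i$. Every finite level that occurs in the run is one of the $p_i$.

\begin{definition}[Weight of a profile]
Let
\[
c_i=1+\sum_{j>i,\ p_j\not\equiv p_i}c_j
\qquad\text{and}\qquad
\Lambda=r+\sum_{i=1}^r(i-1)\,c_i .
\]
\end{definition}

Thus $c_i$ counts the sequences of open nodes that start in $v_i$ and have increasing priorities of alternating parity. Nodes of equal priority have equal $c_i$.

\begin{lemma}\label{lem:flips}
In any run, $v_i$ is flipped at most $c_i$ times, and the total number of flips and confirmations is at most $\Lambda$.
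\end{lemma}

\begin{proof}
After a flip, $H(v_i)\not\equiv p_i$. Before it is flipped again, $v_i$ must be reset. By Lemma~\ref{lem:step}(i), this takes a flip of some $v_j$ with $p_j>p_i$ and $p_j\not\equiv p_i$. The first claim follows by downward induction on $i$.

Flips and confirmations apply to unjustified nodes. So their number is at most $r$ plus the number of times a node is reset. Let $v_{a+1},\dots,v_{a+k}$ be all open nodes of some priority $p$, and let $c$ be their common value $c_i$. Cut the run at the flips of nodes whose priority is higher than $p$ and of the other parity. There are at most $c$ pieces.

A node of priority $p$ that is flipped in a piece is not reset in the rest of that piece. Hence a piece contains at most $k$ flips of such nodes, and the $t$-th of them resets at most $a+k-t$ nodes. In total, flips at priority $p$ cause at most
\[
c\sum_{t=1}^k(a+k-t)=\sum_{i=a+1}^{a+k}(i-1)\,c_i
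\]
resets. Summing over $p$ gives the second claim. \qed
\end{proof}

\begin{lemma}\label{lem:switches}
For finite $\ell$, let $e_\ell=1+\sum_{j:\,p_j\ge\ell,\ p_j\equiv\ell}c_j$. In any run, a node undergoes at most $e_\ell$ switches of height $\ell$, and none unless its priority is at most $\ell-2$. It undergoes at most one switch of height $\infty$.
\end{lemma}

\begin{proof}
A switch strictly raises the level of its node $v$ and keeps the hypothesis. So one of height $\ell$ starts from a level of at most $\ell-2$, and $\pr(v)\le\ell-2$. Afterwards $\jl(v)\ge\ell$ and $H(v)\equiv\ell$ until $v$ is reset. A further switch of height $\ell$ must wait for that reset. By Lemma~\ref{lem:step}(i), the reset comes from a flip of some $v_j$ with $p_j\ge\ell$ and $p_j\equiv\ell$. Now apply Lemma~\ref{lem:flips}. A node of level $\infty$ never changes again. \qed
\end{proof}

\begin{lemma}\label{lem:attain}
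For every profile there is a game with $r+2$ nodes and out-degree at most two, and a safe justification with that profile, from which some complete run has $\Lambda$ steps and no switches, and flips each $v_i$ exactly $c_i$ times.
\end{lemma}

\begin{proof}
Take the nodes $v_1,\dots,v_r$ and two sinks $z_0,z_1$. The sink $z_\alpha$ has only a self-loop, and a priority of parity $\alpha$. We start with exactly the sinks justified.

Let $\alpha\equiv p_i$. The node $v_i$ is owned by $\opp\alpha$. It has an edge to $v_{i+1}$ if $i<r$. It also has an edge to the node $a(i)$, defined as the first node after $v_i$ with a priority of parity $\alpha$, or as $z_{\opp\alpha}$ if there is none. All edges between open nodes increase the index. So, by safety, the level condition holds for every step on an unjustified $v_i$.

We define a procedure $\mathit{Raise}(j,w)$. It assumes that $v_1,\dots,v_j$ are unjustified and that $w$ is a successor of $v_j$ with $H(w)\not\equiv p_j$. It changes only $v_1,\dots,v_j$. It ends with $v_j$ flipped and $v_1,\dots,v_{j-1}$ unjustified. With $\alpha\equiv p_j$, it proceeds as follows.
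\begin{enumerate}
\item For $i=j-1,\dots,1$, if $p_i\not\equiv\alpha$, call $\mathit{Raise}(i,v_{i+1})$. The call is valid, because $v_{i+1}$ has default winner $\alpha$ or has just been flipped to $\alpha$. After this loop, $v_1,\dots,v_j$ all have hypothesis $\alpha$.
\item Confirm each $v_i$ with $i<j$ and $p_i\equiv\alpha$. This is possible, because its successors lie among $v_{i+1},\dots,v_j$.
\item Flip $v_j$ with the edge to $w$. As $D$ contains the path $v_1,\dots,v_j$, this resets exactly $v_1,\dots,v_{j-1}$.
\end{enumerate}
The run calls $\mathit{Raise}(j,a(j))$ for $j=r,\dots,1$. Each call is valid, since $a(j)$ is the appropriate sink or has been flipped by an earlier call of this loop. At the end all nodes are justified.

The node $v_i$ is flipped once by the main loop, and once for each flip of a later node of the other parity. That makes $c_i$ flips. Each of them resets $i-1$ nodes, so the run has $\Lambda$ steps. \qed
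\end{proof}

\begin{theorem}\label{thm:long}
Consider runs from safe justifications with a given profile of length $r$.
\begin{enumerate}
\item[(i)] The maximum number of flips is exactly $\sum_i c_i$. The maximum number of flips and confirmations together is exactly $\Lambda$.
\item[(ii)] If the profile has no gaps, the maximum number of steps lies between $\Lambda$ and $2\Lambda$.
\item[(iii)] For every profile, $\Lambda\le F_{r+4}-r-3$, with equality for the profile $1,\dots,r$. Every run has fewer than $F_{r+6}$ steps.
\end{enumerate}
\end{theorem}

\begin{proof}
Part (i) follows from Lemmas~\ref{lem:flips} and~\ref{lem:attain}.

For (ii), we show that there are at most $\Lambda$ switches. At most $r$ have height $\infty$. Suppose that there is a switch of finite height $\ell$. The profile contains $\ell$ and a priority of at most $\ell-2$, so it contains $\ell-1$. Let $i$ be the first index with $p_i=\ell-1$. Then $e_\ell=c_i$, and by Lemma~\ref{lem:switches} there are at most $(i-1)c_i$ switches of height $\ell$. Different heights give different indices $i$, and the claim follows.

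For (iii), consider the last $s$ open nodes. For each parity, take $1$ plus the sum of $c_j$ over those nodes of that parity. This gives a pair of numbers, equal to $(1,1)$ for $s=0$. The value $c_{r-s}$ is one member of the pair, and passing to $s+1$ adds it to the other member. By induction, the larger member is at most $F_{s+2}$ and the smaller at most $F_{s+1}$. Hence $c_i\le F_{r-i+2}$, with equality if the parities alternate. The identity
\begin{equation}\label{eq:fib}
\sum_{j=1}^{t}jF_{t+1-j}=F_{t+4}-t-3,
\end{equation}
with $t=r$, gives the claims on $\Lambda$.

Next, let $i$ be the first index with $p_i=\ell$. The bound on the pair for $s=r-i+1$ gives $e_\ell\le F_{r-i+3}$. So the number of switches is at most $r+\sum_{i=2}^r(i-1)F_{r-i+3}$. This is less than $F_{r+5}$, by~\eqref{eq:fib} with $t=r+1$. The total is less than $F_{r+4}+F_{r+5}=F_{r+6}$. \qed
\end{proof}

\begin{corollary}
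Over all games with $n\ge3$ nodes, the length of the longest run lies between $F_{n+2}-n+1$ and $F_{n+6}$, so it is $\Theta(\varphi^n)$. For fixed $d\ge2$, it is $\Theta(n^{d+1})$. The lower bounds hold from the empty justification.
\end{corollary}

\begin{proof}
The starting point of Lemma~\ref{lem:attain} is two steps away from the empty justification. For the first claim, use the profile $1,\dots,n-2$. For fixed $d$, take at least $k=\lfloor(n-2)/d\rfloor$ open nodes of each priority $1,\dots,d$, and give the sinks priorities $1$ and $2$. Then $c_1\ge k^{d-1}$ and $\Lambda\ge\binom k2k^{d-1}$. The upper bound for fixed $d$ is the number of sizes. \qed
\end{proof}

In particular, all three algorithms of~\cite{LBD} make $O(\varphi^n)$ \Just{} steps.

\section{The shortest runs}\label{sec:short}

One might hope to complete any safe justification by inserting the edges of a fixed solution. This fails.

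\begin{example}
Take nodes $v,u,b$ with priorities $0,2,3$, all owned by player~0. The edges are $(v,v)$, $(v,u)$, $(u,b)$ and $(b,v)$. Player~0 wins everywhere. From the empty justification, we can justify $v$ by its loop, then $b$, then $u$.

Suppose instead that $v$ is first justified with $(v,u)$. It cannot switch to its loop, since the level would not rise. The node $b$ cannot be flipped, since $\jl(v)=2<3$. The only executable step flips $u$ to player~1, who does not win $u$.
\end{example}

So a short run may have to make false hypotheses on purpose. We organise these in two procedures, which will be used alternately.

\subsection{Sweeps and passes}

\begin{lemma}[Sweep]\label{lem:sweep}
Let $J$ be safe with all levels at least $p$. There is a run that justifies only unjustified nodes of priority $p$, each once, after which no justified node has level at most $p$.
\end{lemma}

\begin{proof}
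Let $\alpha\equiv p$. Let $U$ be the set of unjustified nodes of priority $p$, and $A$ the set of nodes with hypothesis $\opp\alpha$. First confirm the nodes of $U$ that are won by $\alpha$ under $H$. These steps are executable, keep $H$, and keep all levels at least $p$.

Each remaining node of $U$ has a direct justification for $\opp\alpha$ with targets in $A$. Flip these nodes one after the other. The flips reset only nodes with hypothesis $\alpha$. So the nodes of $A$ keep their hypotheses and levels, and every flip is executable.

At the end, any unjustified node $y$ of priority at most $p$ has been reset. That reset removed all edges into $y$. Later steps added only edges into $A$, and $y\notin A$. So no justified node reaches $y$. \qed
\end{proof}

\begin{lemma}[Pass]\label{lem:pass}
Let $J$ be safe with no justified node of level below $p$, and let $S=\{v\mid\jl(v)\le p\}$. There is a run without switches that justifies only nodes of $S$, each at most once, after which all levels exceed $p$. It can be computed in polynomial time from a solution of one parity game with $n$ nodes.
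\end{lemma}

\begin{proof}
Let $\alpha\equiv p$. The nodes of $S$ have priority at most $p$. The nodes outside $S$ reach no node of $S$, so steps on $S$ do not affect them.

Solve the parametrized game whose parameters are the nodes outside $S$, with the winners given by $H$. Let $W$ be its winning function. For $v\in S$, let $\djn^*(v)$ be the edge of the winning strategy if $W(v)$ owns $v$, and all outgoing edges otherwise. Let $D^*$ be the union of these sets. The function $W$ is constant along paths of $D^*$, and every infinite path of $D^*$ is won by that player.

A \emph{guided step for $\gamma$} justifies an unjustified node $x\in S$ with $W(x)=\gamma$ for $\gamma$, using $\djn^*(x)$. We make only guided steps. So at any time a justified node $v\in S$ is of one of two kinds:
\begin{itemize}
\item \emph{new}: it got $\djn^*(v)$ from a guided step, and $H(v)=W(v)$; or
\item \emph{old}: it was justified in $J$ and has not been reset, so $H(v)=\alpha$ and $\jl(v)\ge p$.
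\end{itemize}
Let $X_\gamma$ be the set of nodes $v\in S$ with $W(v)=\gamma$ that are not justified with hypothesis $\gamma$. We claim that \emph{if $X=X_\gamma$ is not empty, then a guided step for $\gamma$ is executable}.

\smallskip\noindent\emph{Wrong nodes.}
Call $y$ \emph{wrong} if $W(y)=\gamma$ and $H(y)\ne\gamma$. All wrong nodes lie in $X$, and the other nodes of $X$ are unjustified. A justified wrong node has an edge in $D\cap D^*$, because direct justifications for opposite players share an edge. The target of this edge is wrong too. An infinite path of such edges would be won by both players. So from every wrong node $y$, a path of wrong nodes in $D\cap D^*$ leads to an unjustified wrong node $b$, and
\begin{equation}\label{eq:wrong}
\pr(b)\ge\jl(y)\ge\pr(y),\qquad \pr(b)\not\equiv\gamma .
\end{equation}

\noindent\emph{An auxiliary graph.}
Define a graph $\Gamma$ on $X$. It has an arc from $x$ to $y$ if $D^*$ contains a nonempty path from $x$ to $y$ whose inner nodes are all new. If such a path has inner nodes, they reach $y$ in $D$. Then $H(y)=\gamma$, so $y$ is unjustified, and by safety the inner nodes have priority at most $\pr(y)$. Hence a closed walk in $\Gamma$ expands to a closed walk in $D^*$ with the same highest priority. That priority has parity $\gamma$.

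Let $Y_1=X$. Given $Y_t$, let $K_t$ be a bottom strongly connected component of $\Gamma$ restricted to $Y_t$. Let $h_t$ be a node of highest priority in $K_t$. Stop if $K_t=\{h_t\}$, and otherwise let $Y_{t+1}=K_t\setminus\{h_t\}$. The priorities of $h_1,h_2,\dots$ do not increase. Every arc from $K_t$ ends in $K_t\cup\{h_1,\dots,h_{t-1}\}$. Every $K_t$ except possibly the last contains a cycle.

We show by induction on $t$ that $h_t$ is not wrong if $K_t$ contains a cycle. In that case $\pr(h_t)\equiv\gamma$. Suppose that $h_t$ is wrong, and follow the path of wrong nodes from $h_t$ to $b$. Its edges are arcs of $\Gamma$, and by induction it avoids $h_1,\dots,h_{t-1}$. So $b\in K_t$ and $\pr(b)\le\pr(h_t)$. This contradicts~\eqref{eq:wrong}.

\smallskip\noindent\emph{The step.}
Let $x$ be the last of the nodes $h_t$. An arc from $x$ ends in an earlier $h_t$ or is a loop. In both cases its end is not wrong and has priority at least $\pr(x)$. So no target of $\djn^*(x)$ is wrong, that is, $\djn^*(x)$ wins $x$ for $\gamma$. The node $x$ is unjustified, since otherwise it would be wrong and $\djn^*(x)$ would have a wrong target.

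It remains to check the level. Take a path in $D$ from a target of $\djn^*(x)$ to an unjustified node $y$. Let $w$ be its first node that is not new. If $w$ is old or lies outside $S$, then $\pr(y)\ge\jl(w)\ge p\ge\pr(x)$. Otherwise $w$ is an unjustified node of $S$. Then $w=y\in X$, and $\Gamma$ has an arc from $x$ to $y$, so again $\pr(y)\ge\pr(x)$. This proves the claim. The node $x$ is found in polynomial time.

\smallskip\noindent\emph{The run.}
A guided step for $\gamma$ removes one node from $X_\gamma$. It adds none, as it resets only nodes with hypothesis $\opp\gamma$. First make guided steps for $\opp\alpha$ until $X_{\opp\alpha}$ is empty. All nodes $v\in S$ with $W(v)=\opp\alpha$ are now new, because old nodes have hypothesis $\alpha$. They reach only each other and nodes outside $S$.

Then make guided steps for $\alpha$ until $X_\alpha$ is empty. These cannot reset the nodes just described. At the end all nodes of $S$ are justified, and none was justified twice. Every unjustified node lies outside $S$, so it has priority above $p$. \qed
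\end{proof}

\begin{theorem}\label{thm:short}
From every safe justification there is a complete run with at most $(\lfloor d/2\rfloor+1)n$ steps and no switches. It can be computed in polynomial time with $\lceil d/2\rceil$ calls to a procedure that returns winners and memoryless winning strategies for games with $n$ nodes. From the empty justification, the shortest complete run has exactly $n$ steps.
\end{theorem}

\begin{proof}
Let $q_1<\dots<q_d$ be the priorities. For $i=1,\dots,d$, make a pass at $q_i$ if $d-i$ is even, and a sweep at $q_i$ otherwise. For $i=1$, the assumptions of both lemmas hold trivially. Every finite level is a priority, so the conclusion of each lemma at $q_i$ is the assumption of the other at $q_{i+1}$. After the pass at $q_d$, all levels are $\infty$.

A node of priority $q_i$ can be justified once in each pass at $q_j$ with $j\ge i$, and once in the sweep at $q_i$ if there is one. That is at most $1+\lceil(d-i)/2\rceil\le 1+\lfloor d/2\rfloor$ times. There are $\lceil d/2\rceil$ passes.

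The empty justification satisfies the assumption of Lemma~\ref{lem:pass} for $p=q_d$, which gives $n$ steps. Every node needs at least one. \qed
\end{proof}

A preprint of Comin~\cite[Corollary~3]{Comin}, which builds on work of OpenAI and of Hajiaghayi and Mittal, gives the following bound. Winners and memoryless winning strategies of a game with $m$ edges are computable deterministically in $O(m+n^{40}(d+1))$ arithmetic operations on numbers of polynomial length. With that solver, the run of Theorem~\ref{thm:short} is computed in polynomial time outright. Nothing else in this paper depends on that result.

\subsection{The coefficient is optimal}

For $d=1$, the bound $n$ is attained by the empty justification. For larger $d$, we force a long chain of nodes to be justified again for every second priority.

\begin{theorem}\label{thm:shortlower}
Let $d\ge2$ and $n>2d$. There is a game with $n$ nodes and priorities $1,\dots,d$, and a safe justification at most $d$ steps from the empty one, from which every complete run has at least $(\lfloor d/2\rfloor+1)(n-2d)$ steps.
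\end{theorem}

\begin{proof}
Let $k=\lfloor d/2\rfloor$, $\beta=d\bmod2$, $I=\{d-2k+1,\dots,d\}$ and $M=n-4k$. The game has nodes $u_i$ and $g_i$ of priority $i$ for each $i\in I$, and a \emph{chain} $w_1,\dots,w_M$ of nodes of priority~1. The moves are as follows.
\begin{itemize}
\item The node $g_i$ is owned by $i\bmod2$ and moves to $g_i$ or $u_i$.
\item The only move of $u_i$ is to $g_{i-1}$ if $i\equiv d$, and to $w_1$ otherwise.
\item For $j<M$, the only move of $w_j$ is to $w_{j+1}$. The node $w_M$ is owned by $\opp\beta$ and moves to any $g_i$ with $i\equiv d$.
\end{itemize}
Each $g_i$ is won by $i\bmod2$, the chain is won by $\beta$, and each $u_i$ is lost by its default winner. The starting justification is obtained by confirming each $g_i$ with its edge to $u_i$.

Consider a complete run. Because of its loop, $g_i$ is never flipped, so $H(g_i)\equiv i$ throughout. Hence $w_M$ can be justified only for $\beta$, and no chain node ever switches. While $g_i$ has the edge to $u_i$ it cannot switch either, as its loop offers the same level. In the end $H(u_i)\ne H(g_i)$, so $g_i$ is reset at some point. Let $t_i$ be the first step that resets $g_i$.

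Before step $t_i$, the node $g_i$ has its edge to $u_i$, and $H(u_i)\equiv i$. If $i\equiv d$, then $u_i$ is unjustified, since its successor has the other hypothesis. If $i\not\equiv d$, then the path in $D$ from $u_i$ has hypothesis $\opp\beta$, so it ends in $u_i$ or in the chain. In both cases $\jl(g_i)\le i$, hence $\jl(g_i)=i$, before step $t_i$. Step $t_i$ flips the node $z$ in which this path ends, and $\pr(z)=i$.

If $i\equiv d$, then $z=u_i$. The flip needs $\jl(g_{i-1})>i$, so $t_{i-1}<t_i$.

If $i\not\equiv d$, then $z$ is flipped to $\beta$ with height above $i\ge1$. So $z$ then reaches no unjustified chain node. Hence all chain nodes from $z$ onwards (the whole chain if $z=u_i$) are justified, and they reach every $g_j$ with $j\equiv d$. These $g_j$ have level above $i$. In particular, $t_{i-1}<t_i$ if $i-1\in I$.

Thus $t_i$ increases with $i$. Fix $i\in I$ with $i\not\equiv d$, and let $z$ be the node flipped by step $t_i$. The chain nodes before $z$ are reset by that step. After it, the other chain nodes reach $g_{i+1}$, and hence $u_{i+1}$. They continue to do so until they are reset, and step $t_{i+1}$ flips $u_{i+1}$. So every chain node is reset during the interval $[t_i,t_{i+1}]$.

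These $k$ intervals are disjoint, and each chain node starts unjustified and ends justified. So the run has at least $(k+1)M\ge(k+1)(n-2d)$ steps. \qed
\end{proof}

Taking $d=\lfloor n/4\rfloor$ shows that the largest distance from a safe justification to a solution is $\Theta(n^2)$.

\section{Three rules for selecting steps}\label{sec:rules}

A step involves a choice of node and, if the winner owns the node, a choice of edge. The algorithms of~\cite{LBD} prescribe the former and leave some freedom in the latter. Suppose that the successors of each node are given as a list. We consider the following rules.
\begin{description}
\item[First fit.] When a node is given an edge to $w$ for its owner, no earlier successor in its list has the same hypothesis and the same level as $w$.
\item[Highest level.] A node is given a winning direct justification of the highest available level.
\item[Largest size.] Among all executable steps, one is taken that gives the largest size.
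\end{description}
The first two rules allow any order of the nodes, even one chosen with full knowledge of the solution. First fit also leaves the choice of the level free. Each of the three algorithms of~\cite{LBD} follows first fit if it takes the first successor that passes its tests, because these tests depend only on hypothesis and level.

The game $B_k$ has $5k+1$ nodes. For $1\le i\le k$, let $\alpha_i=i\bmod2$. Block $i$ consists of the five nodes below. The owner of a node with one successor is irrelevant.
\begin{center}
\begin{tabular}{c@{\qquad}c@{\qquad}c@{\qquad}l}
node & priority & owner & successors, in order\\ \hline
$u_i$ & $3i$ & & $b_1$\\
$b_i$ & $3i+1$ & & $g_i$\\
$g_i$ & $2-\alpha_i$ & $\alpha_i$ & $u_i,\ y_i,\ x_i$\\
$y_i$ & $2-\alpha_i$ & $\opp\alpha_i$ & $g_i,\ u_i$\\
$x_i$ & $2-\alpha_i$ & $\opp\alpha_i$ & $g_i,\ b_{i+1}$
\end{tabular}
\end{center}
The last node $b_{k+1}$ has priority $3k+4$ and only a self-loop. The default winner of $b_i$ is $\opp\alpha_i$, and that of the other nodes of block $i$ is $\alpha_i$.

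\begin{lemma}\label{lem:spine}
In a safe justification of $B_k$, if $b_j$ is justified and $j\le k$, then $D$ contains the path $b_j,g_j,x_j,b_{j+1}$.
\end{lemma}

\begin{proof}
We use induction on $j$. Every node of priority below $3j+1$ that $b_j$ reaches is justified.

If $H(b_j)=\opp\alpha_j$, then $g_j$ has all its edges. The edge of $x_j$ does not return to $g_j$, since $\alpha_j$ would win that cycle. So it goes to $b_{j+1}$.

If $H(b_j)=\alpha_j$ and $g_j$ has the edge to $x_j$, then $x_j$ has both its edges, and we are done. Otherwise $b_j$ reaches $u_j$, directly from $g_j$ or through $y_j$. It then reaches $b_1$ and, by induction, $b_2,\dots,b_j$ in turn. This closes a cycle with highest priority $3j+1$, which is won by $\opp\alpha_j$. That contradicts safety. \qed
\end{proof}

\begin{lemma}\label{lem:lure}
Consider a run on $B_k$ from the empty justification that follows one of the three rules. When a step gives $g_i$ the single edge to $x_i$, the node $g_i$ is unjustified and $H(u_i)=\opp\alpha_i$.
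\end{lemma}

\begin{proof}
Before such a step, $H(x_i)=H(g_i)=\alpha_i$. So $x_i$ is unjustified or has an edge to $g_i$, and in both cases $\jl(x_i)\le\jl(g_i)$. Hence the step is not a switch. The node $g_i$ is unjustified, and $\jl(x_i)=\pr(g_i)\le2$.

Suppose that $H(u_i)=\alpha_i$. Since $\jl(u_i)\ge3$, the step violates highest level. Both successors of $y_i$ have hypothesis $\alpha_i$, so $H(y_i)=\alpha_i$. As for $x_i$, we get $\jl(y_i)=\pr(g_i)$. So the step also violates first fit.

Now suppose that the run follows largest size. By Lemma~\ref{lem:step}(iii), it always takes a step of maximal height. Confirming $g_i$ with the edge to $u_i$ would have height at least~3. So the step under consideration has height at least~3, which requires $x_i$ to be justified.

Let $\tau$ be the last earlier step that justified $x_i$. From step $\tau$ up to the step under consideration, $g_i$ is unjustified, because a reset of $g_i$ would also reset $x_i$. So $\tau$ is a confirmation of height at most~2, and just before it no executable step had height at least~3. In particular, $H(u_i)=\opp\alpha_i$ at that time.

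Step $\tau$ changes no hypothesis and no level, and the only edge of the game into $x_i$ starts in the unjustified node $g_i$. So, just after $\tau$, all steps on nodes other than $g_i$ still have height at most~2. Confirming $g_i$ with the edge to $x_i$ now has height $\jl(b_{i+1})\ge3$. Hence the next step justifies $g_i$, and it must be the step under consideration. But at that moment $H(u_i)=\opp\alpha_i$, a contradiction. \qed
\end{proof}

\begin{theorem}\label{thm:rules}
Every complete run on $B_k$ from the empty justification that follows first fit, highest level or largest size has at least $F_{k+2}-1$ flips. In terms of the number $n=5k+1$ of nodes, this is $\Omega(\varphi^{n/5})$.
\end{theorem}

\begin{proof}
We first show that every flip of $b_i$, with $2\le i\le k$, resets all of $b_1,\dots,b_{i-1}$. By Lemma~\ref{lem:spine}, $g_i$ has the single edge to $x_i$ at such a flip. Let $\tau$ be the last earlier step that justified $g_i$. By Lemma~\ref{lem:lure}, just before $\tau$ the node $g_i$ is unjustified and $H(u_i)=\opp\alpha_i$.

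By Lemma~\ref{lem:spine}, $b_i$ is unjustified at that time. It remains so until the flip under consideration. Otherwise it would be justified and then reset in between, and that reset would also reset $g_i$, contrary to the choice of $\tau$.

At step $\tau$, the node $u_i$ does not have its default hypothesis. So it is justified, with level at least $3i+1$. By repeated use of Lemma~\ref{lem:spine}, it reaches $b_1,\dots,b_{i-1}$, which are therefore justified with level at least $3i+1$.

While $b_i$ is unjustified, these nodes can reach only $b_i$ and nodes of the blocks below $i$. The latter have priority below $3i+1$. So, by Lemma~\ref{lem:step}, the nodes $b_1,\dots,b_{i-1}$ stay justified with level at least $3i+1$ until $b_i$ is flipped. By Lemma~\ref{lem:spine}, they then reach $b_i$ and are reset.

Let $f_j$ be the number of flips of $b_j$. Suppose that $j<i$ and $j\not\equiv i$. When a flip of $b_i$ resets $b_j$, the hypothesis of $b_j$ is $\opp\alpha_i=\alpha_j$, which is not its default. So $b_j$ has been flipped since its previous reset, or since the start. At the end of the run, every $b_j$ reaches $b_{k+1}$ and has hypothesis $\alpha_k$. If $j\equiv k$, this takes one more flip. Hence
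\[
f_j\ \ge\ \varepsilon_j+\sum_{j<i\le k,\ i\not\equiv j}f_i ,
\]
where $\varepsilon_j=1$ if $j\equiv k$ and $\varepsilon_j=0$ otherwise. With equality throughout, the solution is $f_j=F_{k-j+1}$. By downward induction $f_j\ge F_{k-j+1}$, and these numbers sum to $F_{k+2}-1$. \qed
\end{proof}

By Theorem~\ref{thm:short}, the same game has a complete run of $5k+1$ steps.

\subsubsection{Discussion}
The closest earlier result is the termination theorem of~\cite{LBD}, whose definitions we use unchanged. Justification-based solvers are evaluated experimentally in~\cite{LBD20}. We know of no earlier bound on the length of arbitrary runs beyond the count of sizes.

That only fixpoints of the opposite type need to be reset is an old idea, due to Emerson and Lei~\cite{EL}. It is used for parity games by Bruse, Falk and Lange~\cite{BFL}, and refined by van Dijk and Rubbens~\cite{DFI}. The last two papers state bounds of the form $n^{d+O(1)}$ for their particular iteration orders. The first claim of Lemma~\ref{lem:flips} turns this idea into a count that holds in every order and is exact. Fibonacci growth also appears in Friedmann's lower bound for Zielonka's algorithm~\cite{FriedmannRec}; see also~\cite{GW}.

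For strategy improvement, it is known that a linear number of improving iterations suffices if one knows the optimal strategy (see~\cite{FriedmannSI}). Theorem~\ref{thm:shortlower} shows that the analogue fails for \Just{} from an arbitrary safe justification, and Theorem~\ref{thm:short} gives the correct replacement. The repeated removal of a highest priority from a strongly connected component, used in Lemma~\ref{lem:pass}, is standard for checking parity conditions on graphs (see~\cite{KKV}).

In $B_k$, the nodes $u_i$ act as distractions~\cite{DFI}, and the two-node cycles are tangles~\cite{Tangles}. Families that defeat several attractor-based algorithms at once were given by van Dijk~\cite{TwoCounters} and by Benerecetti, Dell'Erba and Mogavero~\cite{Robust}. Disser, Loho, Maat and Mosis~\cite{DLMM} prove lower bounds for classes of rules in strategy improvement. Theorem~\ref{thm:rules} concerns a different operation and, for the first two rules, covers all orders of the nodes. It is a worst-case statement and says nothing about performance on benchmarks.

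\section{Conclusion}\label{sec:concl}

This paper made the termination theorem for \Just{} quantitative. The longest run over games with $n$ nodes has $\Theta(\varphi^n)$ steps, which settles the question of~\cite{LBD} up to a constant factor. No sequence of earlier steps can put a solution more than $(\lfloor d/2\rfloor+1)n$ steps away, and the coefficient of $n$ cannot be lowered. Finding such short runs requires care in the choice of edges: under first fit or highest level, no order of the nodes avoids exponential runs, and neither does maximising the size.

Three questions remain: (i) the exact number of steps when switches are counted, which we determined within a factor of two for profiles without gaps; (ii) the longest run under the larger reset sets mentioned in~\cite{LBD}, to which our bounds do not apply; and (iii) whether runs of polynomial length can be selected efficiently without calling a separate solver.

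\end{document}
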